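# Linear, Then Quadratic: The Sample Complexity of Auditing Harm in Finite Markov Patient Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A patient world model determines an interval for the probability of counterfactual harm, but the model must first be learned from patients. We study how many patients are needed to estimate the sharp interval. The worst case is taken over Markov models with at most $n$ states at each of $T$ stages, stage-specific kernels, shared responses and independent stage noises. For every fixed $T\ge3$ and fixed accuracy $\varepsilon\le1/100$, the answer is $\Theta(n)$, although a kernel has order $n^2$ parameters. It remains $n^{1+o(1)}$ up to horizon $\log^*n-O_\varepsilon(1)$, where $\log^*$ is the iterated logarithm. For horizons from $\log^*n+O(1)$ to $2^{n^{1/10}}$, it is $n^2T^2/\varepsilon^2$ within a polylogarithmic factor. At fixed accuracy, the exponent of $n$ therefore doubles within a bounded number of stages. An ordinary randomized trial attains the upper bounds, and the lower bounds hold even for adaptive designs that can reset any patient's state. Auditing harm takes fewer trial patients than learning the trajectory laws at fixed horizons, and more at long horizons. The results concern information rather than running time, and their constants are large.

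## 1 Introduction

The transition probabilities of a patient simulator do not determine how many patients would have an adverse outcome under treatment $A$ and avoid it under $B$. They determine a range of values. Qi and Xiong (2026) propose reporting this range as an audit of the simulator. For two stages and three intermediate states, they compute it exactly and surround it with a confidence interval.

Their experiments show that the audit has a statistical price. At their smallest sample size, an analysis that ignores the intermediate state gives a narrower interval in every setting. They make no claim of optimal efficiency, and their multistage result requires the later states to be binary. This leaves open how much data an audit needs when a model has many states and many stages.

The direct approach learns every row of every kernel. With $n$ states this takes order $n^2$ patients, and there is reason to expect that nothing less will do. The sharp endpoints are optima over entire response tables, so an optimizer could exploit sampling errors throughout the kernels. In a trial with $O(n)$ patients, almost all of the $n^2$ possible transitions are never observed.

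We show that at any fixed horizon and accuracy, $O(n)$ patients nevertheless suffice. Every compatible mechanism can be approximated by one that distinguishes only a bounded number of types of state. The saving lasts until the horizon is within a constant of $\log^*n$. Shortly afterward, learning the rows becomes necessary up to logarithmic factors, whatever interventions the auditor can perform.

Theorem 1 states the result. Throughout, we keep the independent shared-response model of Qi and Xiong, allow the kernels to change with the stage, and measure cost in the worst case. Table 1 lists the conditions attached to each guarantee.

## 2 Model, designs and the minimax target

Let $\mathcal S_0=\{A,B\}$ be the treatments. Let $\mathcal S_1,\dots,\mathcal S_{T-1}$ be known sets of at most $n$ health states, and let $\mathcal S_T=\{0,1\}$ be the outcomes. A *model* $P$ consists of kernels $P_t(i,\cdot)$ from $\mathcal S_{t-1}$ to $\mathcal S_t$. Write $w_t$ for the average of the two arms' state laws at stage $t$.

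A *mechanism* for $P$ is a sequence of independent random maps $F_t:\mathcal S_{t-1}\to\mathcal S_t$ with $F_t(i)\sim P_t(i,\cdot)$ for every $i$. Both arms use the same maps, so $S_0^a=a$, $S_t^a=F_t(S_{t-1}^a)$ and $Y^a=S_T^a$. Harm and its sharp endpoints are

$$
H(F)=\Pr(Y^A=1,\ Y^B=0),\qquad L(P)=\min_FH(F),\qquad U(P)=\max_FH(F).
$$

The case $T=2$ is the model of Qi and Xiong. When the two arms have equal risks,

$$
H(F)=\tfrac12\Pr(Y^A\ne Y^B).\tag{1}
$$

Appending stages that copy the outcome changes neither endpoint.

We consider two ways of using $N$ patients.

- A *trial* assigns $N/2$ patients to each arm and records their trajectories.
- An *adaptive design* requests at most $N$ fresh draws at each stage. Each request names a row $P_t(i,\cdot)$ and may depend on all earlier answers. This covers every experiment that resets patients' states between stages.

Let $N^*(n,T,\varepsilon)$ be the least $N$ for which some adaptive design estimates both $L(P)$ and $U(P)$ within $\varepsilon$, with probability at least $2/3$, for every $P$. We write $\log$ for the binary logarithm, $\log^*x$ for the number of applications of $\log$ needed to bring $x$ to at most one, and $\operatorname{TV}$ for half the $\ell_1$ distance.

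**Theorem 1 (Sample complexity of the sharp audit).** *There are absolute constants $c,C,n_0>0$ such that the following hold whenever $n\ge n_0$, $3\le T\le2^{n^{1/10}}$ and $0<\varepsilon\le1/100$.*

*(a) For a constant $C_{T,\varepsilon}$ independent of $n$,*

$$cn\le N^*(n,T,\varepsilon)\le C_{T,\varepsilon}\,n.$$

*(b) If $T\le\log^*n-\log^*(3072/\varepsilon^2)-1$, then*

$$N^*(n,T,\varepsilon)\le n\log\log n.$$

*(c) If $T\ge\log^*n+C$, then*

$$
\frac{c\,n^2T^2}{\varepsilon^2\log^7(nT)}\le N^*(n,T,\varepsilon)\le\frac{100\,n^2T^2}{\varepsilon^2}.
$$

*All upper bounds are achieved by a trial followed by computing the sharp interval of the empirical model. All lower bounds hold for estimating $U$ alone.*

Our constant in (a) is a tower of twos of height $T+O_\varepsilon(1)$. This growth is unavoidable. Applying (c) with $n$ a tower of height $T-\lceil C\rceil$ shows that every valid constant is at least a tower of height $T-O(1)$.

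## 3 Linear cost at every fixed horizon

### 3.1 A bounded number of types describes any mechanism

A *type model* $G$ consists of finite sets $\mathcal T_t$, labelings $\tau_t:\mathcal S_t\to\mathcal T_t$, and independent random maps $G_t:\mathcal T_{t-1}\to\mathcal T_t$. At stages $0$ and $T$, the types are the states and the labeling is the identity. Running the maps $G_t$ from $A$ and from $B$ defines $H(G)$.

Write $\tau\mu$ for the image of a law $\mu$ under $\tau$. The *defect* of $G$ at stage $t$, relative to a model $P$, is

$$
\operatorname{def}_t(P)=\sum_iw_{t-1}(i)\,\operatorname{TV}\Big(\tau_tP_t(i,\cdot),\ \operatorname{Law}\big(G_t(\tau_{t-1}(i))\big)\Big).\tag{2}
$$

For $0<\eta<1$, define

$$
q_T=2,\qquad k_t=\lceil q_t^3/\eta^2\rceil,\qquad q_{t-1}=q_t^{\,k_t}\quad(t=T,\dots,2).\tag{3}
$$

These numbers do not depend on $n$.

**Proposition 2 (Compression and lifting).** *Let $P$ be any model.*

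*(i) For every mechanism $F$ for $P$, there is a type model with $|\mathcal T_t|\le q_t$ for $1\le t\le T$ and*

$$|H(G)-H(F)|+2\sum_t\operatorname{def}_t(P)\le2\eta.$$

*(ii) For every type model $G$, there is a mechanism $F$ for $P$ with*

$$|H(F)-H(G)|\le2\sum_t\operatorname{def}_t(P).$$

**Proof idea.** Work backward from the outcome. Once the next states have only $q_t$ types, a sample of $k_t$ response tables approximately preserves both the harm and the average row. A state's answers in those tables become its type. Lifting repairs the remaining errors, so the final mechanism has exactly the required kernels. Appendix A gives both constructions.

### 3.2 The empirical model has nearly the right interval

From a trial, let $\widehat P_t(i,\cdot)$ be the observed transition frequencies, pooled over the arms. Define unvisited rows arbitrarily.

**Theorem 3 (Plug-in guarantee).** *Let $n,T\ge2$, let $N$ be even, and let $\eta,\zeta\in(0,1)$. With probability at least $1-\zeta$, both $|L(\widehat P)-L(P)|$ and $|U(\widehat P)-U(P)|$ are at most*

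$$
2\eta+4T\sqrt{\frac{n\min(q_2,n)+\ln(2T/\zeta)}{N}}.\tag{4}
$$

No lower bound on a transition probability or a state's frequency is assumed.

**Why unseen transitions do little damage.** A type model reads a row only through the total probability of each type. There are $2^{O(nq)}$ ways to label the next states with $q$ types and choose a set of types for each current state. One union bound controls all of them, including labelings chosen after seeing the data. A mechanism can therefore be compressed in either of $P,\widehat P$ and lifted to the other. Appendix B proves Theorem 3 and deduces the upper bounds of Theorem 1.

### 3.3 Joint compatibility forces a linear cost at three stages

**Theorem 4 (Linear lower bound).** *For all sufficiently large $n$ and every $T\ge3$, there are two priors on models with the following properties. Under the first, $U=1/2$. Under the second, $U\le0.42$ with probability $1-o(1)$. For every adaptive design with $N\le n/2100$, the two laws of the data are within total variation $0.12$.*

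In the construction, a first-stage state is an edge of a graph, and it moves to a random endpoint. Every vertex has terminal risk $1/2$. A single response table must serve all edges at a vertex, so attaining harm $1/2$ requires the graph to be bipartite. A small linear number of random edges does not reveal whether it is. Appendix C contains the proof.

The relaxation that chooses a separate coupling for each pair of states gives $1/2$ under both priors. Here the whole statistical difficulty lies in the gain from joint compatibility.

## 4 Quadratic cost beyond the iterated logarithm

**Theorem 5 (Long-horizon lower bound).** *There are absolute constants $c,C,n_0>0$ with the following property. Suppose that $n\ge n_0$, $\log^*n+C\le T\le2^{n^{1/10}}$ and $0<\varepsilon\le1/100$. Every adaptive design that estimates $U$ within $\varepsilon$, with probability at least $2/3$ on every model, has*

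$$N\ge\frac{c\,n^2T^2}{\varepsilon^2\log^7(nT)}.$$

**Why few stages can distinguish many states.** Outcomes decided by coins at different stages are independent in every mechanism. This supplies a constant number of distinguishable states. Moving to a random member of a set of such states produces a new state, and nearly disjoint sets produce distinguishable ones. Each added stage exponentiates the supply. After $\log^*n+O(1)$ stages, the binary outcome can test whether two of order $n$ labels agree.

**Why adaptivity does not help.** We give each of order $n$ rows a hidden tag, which specifies the reference row closest to it. If the rows are perturbed at scale $\theta$, learning one tag takes about $n/\theta^2$ draws. The endpoint depends on whether the tags are spread evenly, and deciding that takes about $n$ tags. Both statements hold up to logarithms, and the two costs multiply.

**Why the horizon enters quadratically.** We place $J$ such blocks in series, joined by binary states. Their disagreement probabilities multiply, so perturbations of size $\theta\asymp\varepsilon/J$ move the endpoint by order $\varepsilon$. Appendices D and E give the full proof.

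## 5 Extensions

### 5.1 Confidence intervals

Widening $[L(\widehat P),U(\widehat P)]$ by (4) gives an interval that contains the whole identified range with probability at least $1-\zeta$. This extends finite-sample auditing to any finite state count and horizon.

Conversely, consider an upper confidence limit that covers the true harm with probability $1-\zeta$ under every mechanism. The law of the data depends only on $P$, so the limit covers $U(P)$ with that probability. Let $n$ be large and $N\le n/2100$. By Theorem 4, there is a model with $U\le0.42$ on which the limit is at least $1/2$ with probability at least $1-\zeta-1/8$. The value $1/2$ is the bound obtained from the arm risks alone. Thus the failure to improve on endpoint-only bounds in small samples cannot be removed, in the worst case, by a better procedure.

### 5.2 Auditing compared with prediction

For fixed $T\ge3$, Theorem 3 gives uniformly consistent endpoints whenever $N/n\to\infty$. The law of $(S_1^A,S_2^A)$, however, can be any law on $n^2$ points. Learning it from a trial to a small fixed total variation error takes order $n^2$ patients (see Kamath et al., 2015).

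At long horizons the comparison reverses. Fit each arm's kernels by adding one to every count. We use the inequality $\mathbb E[p/(Z+1)]\le1/(k+1)$ for $Z\sim\operatorname{Bin}(k,p)$. With Jensen's inequality, it bounds the expected Kullback–Leibler error of a row visited $k$ times by $(n-1)/(k+1)$. Applying it again to the number of visits bounds each row's contribution to the trajectory divergence by $2n/N$. The chain rule and Pinsker's inequality then give expected total variation error at most $\sqrt{Tn^2/N}$ for each arm's entire trajectory law.

For example, take $T=n$ and $N\asymp n^{7/2}$. A trial learns both trajectory laws with vanishing error. By Theorem 5, no adaptive design of that size estimates $U$ within $1/100$ on all models.

### 5.3 More treatments and outcome values

The linear upper bound also holds for a fixed number $R\ge2$ of initial treatments, a fixed outcome set $\mathcal Y$ with $|\mathcal Y|\ge2$, and the mean of any $[0,1]$-valued function of the $R$ potential outcomes. Use equal arms and put $q_T=|\mathcal Y|$. In Appendices A and B, the union bound over two arms becomes one over $R$ arms, and the first stage has at most $2^{Rn}$ test sets. The error bound becomes

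$$R\eta+2RT\sqrt{\frac{n\max(q_2,R)+\ln(2T/\zeta)}{N}}.$$

This covers the multivalued probabilities of necessity and sufficiency considered by Shu et al. (2026), within the present Markov model.

## 6 Related work

The closest work is Qi and Xiong (2026), whose model and audit we adopt. Besides their three-state confidence projection, they give a Lipschitz confidence bound for two stages and any state count. Their description of half-risk responses as cuts suggested the construction in Theorem 4. The product rule for binary chains used in Theorem 5 is due to Dawid et al. (2019). Haugh and Singal (2023) optimize over compatible mechanisms in dynamic models. Tofighi (2026) studies when pairwise couplings fit into one response law, and uses the classical gluing along forests that we also use.

On the statistical side, Kallus (2022) develops inference for harm bounds based on baseline covariates. Duarte et al. (2024) propagate confidence regions through discrete causal programs. Lally et al. (2026) combine statistical and causal uncertainty for counterfactuals in Markov decision processes. We know of no earlier minimax rate for the multistage sharp interval. Its pairwise relaxation is related to nested transport (Pflug and Pichler, 2012), whose estimation for Euclidean processes is studied by Backhoff et al. (2022).

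Zhang et al. (2022) reduce exogenous variables exactly to finite domains, whose sizes depend on the observed domains. Proposition 2 is approximate, and its bound is independent of the state count. Its sampling step is the sparsification of mixed strategies of Althöfer (1994) and Lipton and Young (1994). Controlling all labelings at once follows the cut-norm viewpoint of Frieze and Kannan (1999).

The lower bounds use several established tools. Planted bipartite graphs are standard hard instances for cut estimation (Kapralov et al., 2015). The polynomial set systems come from Nisan and Wigderson (1994). Moment matching for nonsmooth functionals was developed by Lepski et al. (1999), Cai and Low (2011), and Valiant and Valiant (2011), and applied to $\ell_1$ distance by Jiao et al. (2018). The size-biasing step follows Wu and Yang (2016). Hiding which reference law is closest resembles the lower bound of Bousquet et al. (2019). Our contribution is the compression of shared mechanisms and the use of these tools to locate the transition in Theorem 1.

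## 7 Limitations and responsible use

**Table 1.** Worst-case number of patients, for large $n$ and $\varepsilon\le1/100$. Every row assumes finite Markov states, shared responses and independent stage noises.

| Horizon | Patients | Restriction |
|---|---|---|
| Fixed $T\ge3$ | $\Theta(n)$ | Fixed accuracy; the constant is necessarily a tower in $T$ |
| $3\le T\le\log^*n-O_\varepsilon(1)$ | Between $cn$ and $n\log\log n$ | The range depends on the accuracy |
| $\log^*n+O(1)\le T\le2^{n^{1/10}}$ | $n^2T^2/\varepsilon^2$ | Determined within $O(\log^7(nT))$ |

The constants are large and have not been optimized, so the results describe scaling and do not prescribe trial sizes. We do not determine the exact logarithmic factor, the behavior inside the transition window, or the optimal rate at $T=2$. Kernels that repeat across stages or have other known structure may need fewer patients. Exact computation of the plug-in interval is already NP-hard at two stages (Qi and Xiong, 2026).

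### 7.1 Responsible use

This paper is theoretical and uses no patient data. A larger sample reduces uncertainty about the identified interval. It does not verify stage independence or shared responses, and it does not locate the true harm inside the interval.

## Appendix A. Compression and lifting

**Proof of Proposition 2(i).** We construct the types backward. Suppose that $\tau_t$ and $G_{t+1},\dots,G_T$ have been fixed, with $|\mathcal T_t|\le q_t$. Let $H_t$ be the harm of the system that applies

$$F_1,\dots,F_t,\ \tau_t,\ G_{t+1},\dots,G_T$$

in that order, with all random maps independent. Initially $H_T=H(F)$.

Let $t\ge2$. For a deterministic map $f:\mathcal S_{t-1}\to\mathcal T_t$, let $\phi(f)\in[0,1]$ be the harm of this system when $f$ replaces $\tau_t\circ F_t$. Independence gives $H_t=\mathbb E\,\phi(\tau_t\circ F_t)$.

Draw independent copies $f_1,\dots,f_{k_t}$ of $\tau_t\circ F_t$, and set

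$$\mathcal T_{t-1}=\mathcal T_t^{\,k_t},\qquad\tau_{t-1}(i)=(f_1(i),\dots,f_{k_t}(i)).$$

Let $G_t$ project onto one uniformly random coordinate, the same for all types. Then $|\mathcal T_{t-1}|\le q_{t-1}$ and $H_{t-1}=k_t^{-1}\sum_l\phi(f_l)$. Averaging over the sampled maps gives

$$\mathbb E|H_{t-1}-H_t|\le\frac1{2\sqrt{k_t}}\le\frac\eta{2q_t}.$$

For each $i$, the law of $G_t(\tau_{t-1}(i))$ is the empirical law of $k_t$ independent draws from $\tau_tP_t(i,\cdot)$. By Cauchy–Schwarz, an empirical law of $k$ draws on $q$ points has expected total variation error at most $\frac12\sqrt{q/k}$. Hence $\mathbb E\operatorname{def}_t(P)\le\eta/(2q_t)$. We can therefore fix a sample for which

$$|H_{t-1}-H_t|+2\operatorname{def}_t(P)\le\frac{3\eta}{2q_t}.$$

After step $t=2$, put $G_1=\tau_1\circ F_1$. Its defect is zero, and $H(G)=H_1$. Since $q_T=2$ and $q_{t-1}\ge2q_t$, we have $\sum_t1/q_t\le1$. Summing the errors proves (i). $\square$

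**Proof of Proposition 2(ii).** For each $t$ and $i$, take a maximal coupling of the two laws in (2). Extend it to a pair $(X,g)$ such that $X\sim P_t(i,\cdot)$, $g$ has the law of $G_t(\tau_{t-1}(i))$, and $\Pr(\tau_t(X)\ne g)$ is the total variation distance in (2).

Given $G_t$, use fresh randomness to draw $F_t(i)$ from the conditional law of $X$ given $g=G_t(\tau_{t-1}(i))$. Then $F_t(i)\sim P_t(i,\cdot)$, and the pairs $(F_t,G_t)$ are independent across stages. Thus $F$ is a mechanism for $P$.

The state $S_{t-1}^a$ is independent of $(F_t,G_t)$, so

$$\sum_{a\in\{A,B\}}\Pr\Big(\tau_t(S_t^a)\ne G_t\big(\tau_{t-1}(S_{t-1}^a)\big)\Big)=2\operatorname{def}_t(P).$$

If none of these events occurs, both outcomes under $F$ equal the corresponding outcomes under $G$. A union bound proves (ii). $\square$

## Appendix B. The plug-in interval

**Proof of Theorem 3.** Put

$$Q=\min(q_2,n),\qquad u=\sqrt{\frac{nQ+\ln(2T/\zeta)}N}.$$

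Let $\widehat w_t$ be the empirical state law of all $N$ patients at stage $t$. We have $\widehat w_0=(1/2,1/2)$ and $\widehat w_t=\widehat w_{t-1}\widehat P_t$. These are therefore the pooled state laws of the model $\widehat P$. Define

$$\Delta_t=\max_{\tau:\mathcal S_t\to[q_t]}\ \sum_i\widehat w_{t-1}(i)\,\operatorname{TV}\big(\tau\widehat P_t(i,\cdot),\tau P_t(i,\cdot)\big).$$

Write each total variation distance as a maximum over subsets $E_i\subseteq[q_t]$. If $S_t^{(r)}$ is the state of patient $r$, then $\Delta_t$ is the maximum over $\tau$ and $(E_i)$ of

$$\frac1N\sum_{r=1}^N\Big(\mathbf 1\{(S_{t-1}^{(r)},S_t^{(r)})\in E\}-\Pr\big((S_{t-1}^{(r)},S_t^{(r)})\in E\mid S_{t-1}^{(r)}\big)\Big),$$

where $E=\{(i,j):\tau(j)\in E_i\}$.

For $t\ge2$, the number of such sets $E$ is at most $\min(q_t^n2^{nq_t},2^{n^2})\le2^{2nQ}$. For $t=1$ it is at most $2^{2n}$, because $|\mathcal S_0|=2$. Given all states at stage $t-1$, the summands are independent and centered, and each lies in an interval of length one. Hoeffding's inequality gives

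$$\Pr(\Delta_t>u)\le2^{2nQ}e^{-2Nu^2}\le\frac\zeta{2T}.$$

A union bound over subsets of states similarly gives

$$\Pr\big(\operatorname{TV}(\widehat w_{t-1},w_{t-1})>u\big)\le2^ne^{-2Nu^2}\le\frac\zeta{2T}.$$

With probability at least $1-\zeta$, none of these $2T$ events occurs. In that case every type model with $|\mathcal T_t|\le q_t$ satisfies

$$|\operatorname{def}_t(P)-\operatorname{def}_t(\widehat P)|\le2u.$$

Indeed, changing the weights in (2) costs at most $u$, since the distances lie in $[0,1]$. Changing the rows then costs at most $\Delta_t$.

Compress any mechanism for $P$ by Proposition 2(i), and lift the resulting type model to $\widehat P$ by Proposition 2(ii). Harm changes by at most $2\eta+4Tu$. The same argument applies with $P$ and $\widehat P$ exchanged, because the estimate holds simultaneously for all type models of the given size. Applying it to minimizing and maximizing mechanisms proves (4). $\square$

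**The upper bounds in Theorem 1.** Take $\eta=\varepsilon/4$ and $\zeta=1/3$. For large $n$ and $T\le2^{n^{1/10}}$, we have $\ln(6T)\le n$. Theorem 3 then gives

$$N^*(n,T,\varepsilon)\le100\,T^2n\min(q_2,n)/\varepsilon^2.\tag{5}$$

This proves the upper bounds in (a) and (c).

For (b), put $y_t=6q_t^5/\eta^2$, so that $y_T=3072/\varepsilon^2$. By (3), $q_{t-1}\le2^{q_t^5/\eta^2}$. Hence

$$y_{t-1}\le(6/\eta^2)\,2^{5q_t^5/\eta^2}\le2^{y_t},$$

and $\log^*y_2\le T-2+\log^*y_T$. Since $q_2\ge2^{T-1}\ge T$, the right side of (5) is at most $ny_2$. Under the hypothesis of (b), $\log^*y_2\le\log^*n-3$, which implies $y_2<\log\log n$. $\square$

## Appendix C. The three-stage lower bound

Both lower bounds use the following observation. Suppose that two priors give $U\ge u_1$ and $U\le u_0$, respectively, with probability $1-o(1)$, where $u_1-u_0>2\varepsilon$. An estimator that is $\varepsilon$-accurate with probability $2/3$ exceeds $(u_0+u_1)/2$ with probability at least $2/3-o(1)$ under the first prior, and at most $1/3+o(1)$ under the second. The two laws of the data must therefore be at total variation distance at least $1/3-o(1)$. In particular, Theorem 4 implies the lower bound in Theorem 1(a).

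**The models.** It suffices to treat $T=3$. Let $m$ be the largest even integer with $50m+2\le n$.

The second-stage states are $m$ vertices and two anchors $o_+,o_-$. Each has terminal risk $1/2$. The first-stage states are $a^*,b^*$ and $50m$ edges. Each of $a^*,b^*$ moves to a uniformly random anchor. An edge $(u,v)$ moves to $u$ or $v$ with probability $1/2$ each.

Treatment $B$ leads to $b^*$. Treatment $A$ leads to $a^*$ with probability $1/5$, and otherwise to a uniformly random edge. Both arms have risk $1/2$, so (1) applies.

Under the *planted* prior, choose a uniformly random balanced coloring $\chi\in\{\pm1\}^m$. Draw the edges independently and uniformly from the ordered pairs with different colors. Under the *null* prior, draw them independently and uniformly from $[m]^2$.

**The planted endpoint.** Put $\chi(o_\pm)=\pm1$, and take independent fair signs $V,V'$. Let $F_2$ send $b^*$ to its successor of color $V$, and every other state to its successor of color $-V$. Let $F_3(v)=\mathbf 1\{\chi(v)=V'\}$. These maps have the required kernels, and the outcomes always differ. Hence $U=1/2$.

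**The null endpoint.** For any fixed two-coloring of the vertices, a null edge is monochromatic with probability at least $1/2$. By Hoeffding's inequality, with probability at least $1-2^me^{-m}$, every coloring leaves at least $2/5$ of the edges monochromatic.

Fix such a graph and any mechanism, and condition on $F_3=z$. If $z(o_+)=z(o_-)$, the outcomes agree whenever arm $A$ reaches $a^*$. This has probability $1/5$. Otherwise $Y^B$ is a fair bit independent of $S_1^A$, while $Y^A$ is determined by $S_1^A$ on monochromatic edges. The outcomes then agree with probability at least $\frac45\cdot\frac25\cdot\frac12=0.16$. Equation (1) gives $U\le0.42$.

**The laws of the data.** Give the auditor both endpoints of an edge when it first queries that edge. All other rows are known. The edges are identically distributed and independent, conditionally on $\chi$ in the planted case. Thus any adaptive design can be simulated from a list of $N$ edges, assigned to edge states in the order of first query.

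Given $\chi$, one planted edge has likelihood ratio $1-\chi_u\chi_v$ against the null. Let $\chi'$ be an independent balanced coloring, and put $\omega=m^{-1}\sum_v\chi_v\chi'_v$. The likelihood ratio $Z$ of the list satisfies

$$\mathbb E_{\rm null}Z^2=\mathbb E(1+\omega^2)^N\le\mathbb Ee^{N\omega^2}.$$

The variable $\omega$ is the mean of $m/2$ draws without replacement from a balanced population of signs. Its moment generating function is at most that for sampling with replacement (Hoeffding, 1963, Theorem 4), so $\mathbb Ee^{s\omega}\le e^{s^2/m}$. For an independent standard normal $g$ and $N<m/4$,

$$\mathbb Ee^{N\omega^2}=\mathbb Ee^{\sqrt{2N}g\omega}\le\mathbb Ee^{2Ng^2/m}=(1-4N/m)^{-1/2}.$$

For large $n$, $N\le n/2100$ implies $N\le m/40$. The total variation distance is then at most $\frac12(0.9^{-1/2}-1)^{1/2}<0.12$. This proves Theorem 4. $\square$

## Appendix D. A label test and rows that hide their pattern

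**Lemma D.1 (Label test).** *There is an absolute constant $C_0$ with the following property. For each $d\ge C_0$, there is a chain with at most $\log^*d+C_0$ stages and at most $2d$ states per stage. Its inputs are two disjoint copies of $[d]$, and its output is a fair bit from every input. Compare input $j$ in the first copy with input $j'$ in the second.*

*(i) If $j\ne j'$, every mechanism gives equal outputs with probability at least $7/15$.*

*(ii) One mechanism gives equal outputs with probability zero whenever $j=j'$, and at most $1/2$ for all $j,j'$.*

**Proof.** The two copies have identical kernels and share only the final bit. We describe one copy.

Put $s_0=16$ and $s_{l+1}=2^{s_l}$. Level $l$ has $s_l^4$ labels, identified with the plane over the field of $s_l^2$ elements. Over this field there are $s_l^{2s_l}\ge16^{s_l}=s_{l+1}^4$ polynomials of degree less than $s_l$. Assign a different polynomial to each label of level $l+1$. That label moves to a uniformly random point on the graph of its polynomial.

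Start at the first level with at least $d$ labels, and keep $d$ of them. The descent to level zero takes at most $\log^*d$ stages. Follow it with $s_0^4$ further stages. The $i$th label of level zero waits until the $i$th of these stages, becomes a fair bit, and is copied thereafter. Taking $C_0=s_0^4+2$ gives the stated sizes.

Two different graphs have fewer than $s_l$ common points, out of $s_l^2$ each. Under any coupling, distinct labels therefore move to the same label with probability at most $1/s_l$. Each stage is independent of the current labels, so distinct inputs have distinct labels at level zero with probability at least $1-\sum_l1/s_l\ge14/15$. Their bits are then tossed at different stages and are independent. This proves (i).

For (ii), use the same descent maps in both copies, and toss opposite bits for equal labels of level zero. Equal labels give different outputs, and distinct labels of level zero give independent ones. $\square$

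From now on, $\gamma=1/100$.

**Lemma D.2 (Matched moments).** *For each integer $K\ge1$, there are laws $\mu_0,\mu_1$ on $[0,\Lambda]$, where $\Lambda=5K^2/\gamma^2$, with mean one and equal moments through order $K$, such that $\mu_h(\{h\})\ge1-\gamma$ for $h=0,1$.*

**Proof.** Rescale the Chebyshev polynomial of degree $K$ to the interval $[1/\gamma,\,1/\gamma+4K^2/\gamma^2]$, and let $y_0,\dots,y_K$ be its extremal points. Lagrange interpolation gives coefficients $c_l$ with $p(1)=\sum_lc_lp(y_l)$ for every polynomial $p$ of degree at most $K$.

Since $1$ lies outside the interval, the $c_l$ alternate in sign. The Chebyshev polynomial alternates between $\pm1$ at the nodes, so $\sum_l|c_l|$ is its absolute value at $1$. Using $\operatorname{arccosh}(1+x)\le\sqrt{2x}$, we obtain

$$\sum_l|c_l|\le\cosh\Big(K\operatorname{arccosh}\big(1+\tfrac\gamma{2K^2}\big)\Big)\le\cosh\sqrt\gamma\le1+\gamma.$$

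Also $\sum_lc_l=1$, so the negative parts have total $\sigma=\sum_lc_l^-\le\gamma/2$. The probability laws

$$\widetilde\mu_1=\frac{\delta_1+\sum_lc_l^-\delta_{y_l}}{1+\sigma},\qquad\widetilde\mu_0=\frac{\sum_lc_l^+\delta_{y_l}}{1+\sigma}$$

have equal moments through order $K$. Define $\mu_h(dx)=\widetilde\mu_h(dx)/x$ on $[1,\Lambda]$, and put the remaining mass at zero. Both laws have mean one, and their moments agree through order $K+1$. Finally, $\mu_1(\{1\})=1/(1+\sigma)\ge1-\gamma$, and $\mu_0$ has mass at most $\gamma$ away from zero. $\square$

For $z\in\{0,1\}^d$ and $0<\theta\le1$, define a *$(z,\theta)$-row* as follows. Draw $x_j\sim\mu_{z_j}$ independently, and let

$$\pi(j)\propto1-\theta+\theta x_j,\qquad j\in[d].$$

If all weights vanish, take $\pi$ uniform.

**Lemma D.3 (Hidden pattern).** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\nu_z$ be the law of $k=\lfloor c_1d/(\theta^2K^3)\rfloor$ independent draws from one $(z,\theta)$-row, averaged over that row. For all $z,z'$,*

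$$\operatorname{TV}(\nu_z,\nu_{z'})\le d\,2^{-K}+4e^{-c_2d/K^4}.$$

**Proof.** Put $\xi_j=\theta(x_j-1)$ and $\lambda=K/(4e\theta^2\Lambda^2)$. Note that $|\xi_j|\le\theta\Lambda$. First observe independent Poisson counts with means $\lambda(1+\xi_j)$.

Relative to $\operatorname{Poi}(\lambda)$, a count $M$ has likelihood ratio $Z_\xi=e^{-\lambda\xi}(1+\xi)^M$, and $\mathbb EZ_\xi Z_{\xi'}=e^{\lambda\xi\xi'}$. The squared $L^2$ distance between the likelihood ratios mixed over $\mu_0$ and $\mu_1$ is therefore

$$\sum_{p>K}\frac{\lambda^p}{p!}\big(\mathbb E_{\mu_0}\xi^p-\mathbb E_{\mu_1}\xi^p\big)^2\le4\sum_{p>K}\Big(\frac{e\lambda\theta^2\Lambda^2}{p}\Big)^p\le\frac43\,4^{-K}.$$

The two laws of one count are within total variation $2^{-K}$. Hence the count vectors for $z$ and $z'$ are within $d2^{-K}$.

List the counted symbols in random order. Given $x$ and the length of the list, its entries are independent draws from $\pi$. By Hoeffding's inequality, $\sum_jx_j\ge d/2$ except with probability $e^{-d/(2\Lambda^2)}$. On that event the length is Poisson with mean at least $\lambda d/2$. It is then at least $\lambda d/4$ except with probability $e^{-\lambda d/16}$.

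Choose $c_1$ so that $k=\lfloor\lambda d/4\rfloor$. Taking the first $k$ entries simulates $\nu_z$ from the counts, up to these two exceptional probabilities. Each is at most $e^{-c_2d/K^4}$. Adding the errors for $z$ and $z'$ proves the lemma. $\square$

## Appendix E. The long-horizon lower bound

We prove Theorem 5. All $o(1)$ terms tend to zero with $n$, uniformly over the stated ranges of $T$ and $\varepsilon$. The letter $c$ denotes positive absolute constants.

**Parameters.** Let $m$ be the largest power of two not exceeding $n/20000$. Put

$$d=2m,\qquad r=m/\gamma^2,\qquad K=\lceil4\log(nT)\rceil,$$

$$\ell=\log^*n+C_0+2,\qquad J=\lfloor T/\ell\rfloor,\qquad\theta=100\varepsilon/J.$$

With $C=C_0+2$ we have $J\ge1$ and $\theta J\le1$. Also $K=O(n^{1/10})$.

Choose sets $\Gamma_1,\dots,\Gamma_m\subset[d]$ of size $m$ whose pairwise intersections have size $m/2$. Kernels of distinct nonzero linear forms on the binary vector space of size $d$ have this property. Define known reference rows

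$$R_b(j)=\frac{1-\theta+2\theta\,\mathbf 1_{\Gamma_b}(j)}d,\qquad b\in[m].$$

**The model.** A block has two inputs and a binary output.

- The first input moves to a uniformly random one of $r$ states. State $i$ then moves, by an unknown row $\pi_i$, to the first copy of $[d]$ in Lemma D.1.
- The second input moves to a uniformly random one of $m$ other states. State $b$ then moves, by $R_b$, to the second copy.
- The label test produces the output.

A block has at most $\ell$ stages and at most $n$ states per stage. Place $J$ blocks in series, each with its own unknown rows. The inputs of the first block are $A,B$, and the two output values of each block are the inputs of the next. Any remaining stages copy the final bit.

**The priors.** Under hypothesis $h\in\{0,1\}$, generate the blocks independently as follows.

1. Draw a law $W$ on $[m]$ as a $(z,1)$-row with every $z_a=h$.
2. Draw tags $a_1,\dots,a_r$ independently from $W$.
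3. Independently for each $i$, draw $\pi_i$ as a $(\mathbf 1_{\Gamma_{a_i}},\theta)$-row.

**The sharp endpoint.** For one block, let $v$ be the largest probability, over mechanisms, that its two inputs give different outputs. Equal inputs give equal outputs, and different blocks have independent noises that can be optimized separately. Both arms have risk $1/2$. By (1),

$$U=\tfrac12\prod_{\text{blocks}}v.\tag{6}$$

Let

$$D=\min_M\sum_{i,b}M_{ib}\operatorname{TV}(\pi_i,R_b),$$

where $M$ ranges over couplings of the uniform laws on $[r]$ and $[m]$. We claim that

$$1-\tfrac12D\le v\le1-\tfrac7{15}D.\tag{7}$$

The first two stages of a block are independent, so under every mechanism the labels entering the test differ with probability at least $D$. Lemma D.1(i) gives the upper bound.

For the lower bound, choose an optimal vertex $M$ of the transportation polytope. Its support is a forest on the disjoint union of $[r]$ and $[m]$. Root each tree and draw the root's response from its row. Draw each child's response conditionally on its parent's, using a maximal coupling of their label laws. This gives one response table that is maximally coupled on every edge used by $M$. The labels differ with probability exactly $D$, and Lemma D.1(ii) completes the proof of (7).

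**Distances to the references.** Consider a row $\pi_i$ with underlying variables $x_j$, and put

$$\bar x=\frac1d\sum_jx_j,\qquad O_b=\frac1d\sum_{j\in\Gamma_b}\min(x_j,2).$$

The vector with entries $(1-\theta+\theta x_j)/d$ is at $\ell_1$ distance $\theta|\bar x-1|$ from $\pi_i$. Its distance from $R_b$ is $\theta(\bar x+1-2O_b)$. Consequently,

$$\big|\operatorname{TV}(\pi_i,R_b)/\theta-(1-O_b)\big|\le|\bar x-1|.\tag{8}$$

The mean of $\min(x,2)$ lies in $[1-\gamma,1]$ under $\mu_1$ and in $[0,2\gamma]$ under $\mu_0$. Thus $\mathbb E[O_b\mid a_i]$ is within $\gamma/2$ of $1/2$ when $b=a_i$, and within $\gamma/2$ of $1/4$ otherwise.

Let $\widehat W$ be the empirical law of a block's tags. With probability $1-o(1)$, the following hold in every block.

1. For every row and every $b$, $|\bar x-1|\le\gamma/4$ and $|O_b-\mathbb E[O_b\mid a_i]|\le\gamma/4$.
2. At least $(1-2\gamma)m$ of the weights defining $W$ equal $h$, and the mean of all $m$ weights is within $\gamma$ of one.
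3. $\operatorname{TV}(\widehat W,W)\le\gamma$.

The first two statements follow from Hoeffding's inequality. For the third, the mean distance is at most $\frac12\sqrt{m/r}=\gamma/2$, and changing one tag changes the distance by at most $1/r$, so the bounded-differences inequality applies. There are $O(Tn^2)$ conditions in all. Each fails with probability at most $2e^{-cn/K^4}$, which is $\exp(-\Omega(n^{3/5}))$. Their total failure probability is therefore $o(1)$.

**Separation of the endpoints.** On this event, (8) shows that $\operatorname{TV}(\pi_i,R_b)/\theta$ is within $\gamma$ of $\frac12+\frac14\mathbf 1\{a_i\ne b\}$. Minimizing over $M$ gives

$$\Big|D/\theta-\tfrac12-\tfrac14\operatorname{TV}(\widehat W,\operatorname{Unif}[m])\Big|\le\gamma.$$

If $h=1$, the overlap of $W$ with the uniform law is at least $(1-2\gamma)/(1+\gamma)\ge1-3\gamma$. Hence $\operatorname{TV}(\widehat W,\operatorname{Unif}[m])\le4\gamma$ and $D\le0.52\theta$. By (7), $v\ge1-0.26\theta$.

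If $h=0$, then $\widehat W$ is supported on at most $2\gamma m$ tags. Hence its distance from uniform is at least $1-2\gamma$, and $D\ge0.735\theta$. By (7), $v\le1-0.34\theta$.

By (6), the two hypotheses give $U\ge\frac12(1-0.26\theta)^J$ and $U\le\frac12(1-0.34\theta)^J$, respectively. Since $\theta J\le1$, these two numbers differ by at least

$$\tfrac12(0.08\,\theta J)(1-0.34\theta)^{J-1}\ge0.0264\,\theta J=2.64\,\varepsilon.\tag{9}$$

**Indistinguishability under adaptive designs.** Put

$$k=\Big\lfloor\frac{c_1d}{\theta^2K^3}\Big\rfloor,\qquad k'=\Big\lfloor\frac{c_1m}{K^3}\Big\rfloor.$$

Both tend to infinity. Let $\kappa$ be the larger of the error bounds in Lemma D.3 for dimensions $d$ and $m$. Our choice of $K$ gives $nT\kappa=o(1)$.

Suppose that $N\le kk'$. Generate in advance a stream of draws for each unknown row, and answer requests by reading these streams. Given all tags, the streams are independent, and the law of each depends only on its tag.

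Modify the experiment as follows. Draw the first $k$ entries of each stream from the fixed law $\nu_{(0,\dots,0)}$, independently of everything else. Draw its continuation from the original conditional law given the tag and these entries, using any fixed rule if they have probability zero under that tag. By Lemma D.3, this changes the law of the data by at most $Jr\kappa$ under either hypothesis.

In the modified experiment, a row's tag is needed only when its $(k+1)$st draw is requested. All unknown rows of a block belong to one stage, so at most $N/k\le k'$ tags are needed in that block. Given the laws $W$, the tags are independent, identically distributed within each block, and independent of the first $k$ entries of all streams. They can therefore be drawn in the order in which they are needed.

It follows that the modified data can be simulated from $k'$ draws from each block's $W$, by a procedure that does not depend on $h$. Apply Lemma D.3 once more, in dimension $m$ with perturbation parameter one. These lists of draws have total variation distance at most $J\kappa$ between the hypotheses. The original data laws are thus within $(2Jr+J)\kappa=o(1)$.

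By (9) and the observation at the start of Appendix C, an $\varepsilon$-accurate design must have

$$N>kk'\ge\frac{c\,n^2J^2}{\varepsilon^2K^6}.$$

Finally, $J\ge T/(2\ell)$, $\ell^2=O(\log n)$ and $K=O(\log(nT))$. This proves Theorem 5 and completes the proof of Theorem 1. $\square$
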